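# The Data-Rate Cost of Buffering to the Maximum Delay in Networked Control Systems with Pathwise Variance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a Gaussian linear plant with scalar control input and scalar measurement, controlled over an error-free digital channel whose i.i.d. delays have maximum $H$. The encoder knows the current delay, the Kalman filter starts in steady state, and the asymptotic output variance is evaluated along each realization of the delay. Barforooshan, Derpich, Stavrou and Østergaard bounded the minimal average data rate from above by buffering every word to delay $H$, and expected this bound to be loose. We show that buffering is exactly optimal if, as in their formulation, the state covariance must converge on almost every realization. If only the output variance is constrained, buffering can waste arbitrarily many bits. Let $p$ be the probability that a delay is smaller than $H$, and let $\varepsilon\ge0$ be the permitted excess over the least possible variance. For plants that meet an explicit regularity condition, the minimal rate is $\frac12\log\frac1{\varepsilon+p^2}+O(1)$ as $(\varepsilon,p)\to0$, whereas buffering needs at least $\frac12\log\frac1\varepsilon-O(1)$. Our lower bound comes from a Hardy inequality for the quantization noise. Under an additional minimum-phase condition, it is asymptotically within $0.087$ bit per sample of the rate of a dithered scheme.

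**Index Terms**—Networked control systems, data rate constraints, random delay, buffering, Hardy inequality.

## I. Introduction

A loop closed over a network has to cope with a limited data rate and with a delay that changes from word to word. The simplest remedy for the changing delay is a buffer that holds each word until the largest possible delay has elapsed. This paper asks how many bits that remedy wastes.

For delay-free channels, [2], [3] bound the rate needed for a given quadratic performance from below by a directed information rate. For plants with scalar input and measurement, dithered quantizers come within $1.254$ bits of that bound. Multivariable plants are treated in [4], [5], and nonlinear plants, with a logarithmic gap, in [6]. Packet drops are included in [7], where the cost is averaged over the channel at each time.

Buffering goes back to [8]. Without rate limits, controllers that use time stamps are known to improve on it in expected cost [9]. The closest work to ours is [1], which combines rate limits with delay. For a constant delay, it determines the minimal rate to within $1.254$ bits. For a random delay, it measures the steady-state variance separately on each delay realization and gives a lower bound in the form of an unevaluated infimum. Its only upper bound uses buffering, and [1, Remark 5] suggests that this bound is not tight.

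In this paper, we keep the channel and the realization-wise performance measure of [1]. We assume that the two Riccati equations of the plant have stabilizing solutions and that the Kalman filter starts in steady state. We first require, as in [1], that the loop reach a steady state on almost every realization. The minimal rate then equals that of a constant delay $H$, for every delay law and every performance level above the optimum (Theorem 1). Hence the lower bound of [1] can be replaced by its constant-delay bound at $H$, and its upper bound cannot be lowered by more than $1.254$ bits.

We then drop the steady-state requirement and constrain only the output variance. For minimum-variance control of minimum-phase plants, nothing changes. For the regular plants of Definition 3, which include a large family of standard LQG problems, the outcome is different. With buffering, the least possible variance needs infinite rate. Any probability $p>0$ of early delivery makes the required rate finite, and it is $\log(1/p)+O(1)$ for small $p$. Theorems 2 and 3 describe the transition between these two regimes at high resolution.

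Two tools are borrowed from analysis. The lower bound weights the variance constraints by a slowly varying function, in the manner of the IMS localization formula [10]. The upper bound uses the classical correspondence between Hardy inequalities and Riccati differential inequalities (see, e.g., [11]).

Sections II and III fix the notation and the problem. Section IV treats loops that reach a steady state. Sections V and VI give the lower and upper bounds under a variance constraint alone. Section VII contains examples and Section VIII concludes. The longer proofs are in the Appendix.

## II. Notation

Logarithms are natural and rates are in nats, so a word of $l$ binary digits has length $l\log2$. We write $x^k=(x(0),\dots,x(k))$, and $|\cdot|$ is the Euclidean norm. When a delay sequence $h$ is fixed, $\mathbf E_h$ is the expectation over all other randomness, and $\|X\|^2=\mathbf E_h|X-\mathbf E_hX|^2$. A power series in $\zeta$ acts on sequences with $\zeta$ as the unit delay. The letter $c$ denotes positive constants that may change from line to line. Two fixed constants are

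$$c_0=\tfrac12\log\tfrac{\pi e}{6}\quad(\approx0.2546\text{ bit}),\qquad c_1=\log\tfrac{2\log_2e}{e}\quad(\approx0.0861\text{ bit}).$$

## III. Problem Formulation

The plant is

$$\begin{aligned}x(k+1)&=Ax(k)+B_1w(k)+B_2u(k),\\ z(k)&=C_1x(k)+D_{11}w(k)+D_{12}u(k),\\ y(k)&=C_2x(k)+D_{21}w(k),\end{aligned}\tag{1}$$

where $u$ and $y$ are scalar and $w$ is i.i.d. $\mathcal N(0,I)$. The following assumption is in force throughout.

**Assumption 1.** The control and filtering Riccati equations of (1) have stabilizing solutions $P$ and $\Sigma$, with $D_{12}^TD_{12}+B_2^TPB_2>0$ and $C_2\Sigma C_2^T+D_{21}D_{21}^T>0$. The state $x(0)$ is $\mathcal N(0,\Sigma)$ and independent of $w$.

The delays $h(k)$ are i.i.d. on $\{0,\dots,H\}$, with $H\ge1$. Word $k$ is *late* if $h(k)=H$ and *early* otherwise. We assume that

$$p=\Pr\{h(k)<H\}<1 .$$

Both ends know side information $\eta$. The three objects $(x(0),w)$, $h$ and $\eta$ are independent.

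At time $k$, the encoder sends a binary word $y_q(k)$ of length $\ell(k)$. The word is a function of $(y^k,h^k,\eta)$ and lies in a prefix-free set determined by $(y_q^{k-1},h^k,\eta)$. It arrives with its time stamp at time $k+h(k)$. The input $u(k)$ is a function of $\eta$ and of the arrivals up to time $k$. For each realization $h$, put

$$\sigma^2(h)=\limsup_{k\to\infty}\|z(k)\|^2,\qquad \mathcal R(h)=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf E_h\ell(k).\tag{2}$$

**Definition 1.** A scheme is *admissible* if $\sup_k\mathbf E_h(|x(k)|^2+u(k)^2)<\infty$ for almost every $h$. It *settles* if, in addition, the covariance matrix of $x(k)$ given $h$ converges for almost every $h$. Let $\mathcal R_b(D)$ be the infimum of $\mathbf E\,\mathcal R(h)$ over admissible schemes with $\mathbf E\,\sigma^2(h)\le D$. Let $\mathcal R_s(D)$ be the same infimum over schemes that settle.

**Remark 1.** These are the averages used in [1, (10)–(11)]. There, all internal signals, among which we count the state, must be strongly asymptotically wide-sense stationary (SAWSS) realization by realization. Such schemes settle. We write $\mathcal R_H(D)$ for the minimal rate of [1] under the constant delay $H$, that is, the infimum over SAWSS schemes with an invertible decoder. A buffer runs any such scheme over the random channel, so

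$$\mathcal R_b(D)\le\mathcal R_s(D)\le\mathcal R_H(D).$$

We now put the loop in a normal form. Scale $u$ so that $D_{12}^TD_{12}+B_2^TPB_2=1$, and set

$$K=-(B_2^TPA+D_{12}^TC_1),\qquad A_K=A+B_2K,\qquad C_K=C_1+D_{12}K .$$

The Kalman filter gives

$$\hat x(k+1)=A\hat x(k)+B_2u(k)+L\nu(k),\qquad z(k)=C_1\hat x(k)+D_{12}u(k)+D_\nu\nu(k)+z^\perp(k),\tag{3}$$

with $\hat x(0)=0$. The normalized innovations $\nu(k)$ are i.i.d. $\mathcal N(0,1)$ and do not depend on the scheme. The term $z^\perp(k)$ has constant variance and is independent of $(\nu^k,h,\eta)$. The error $x(k)-\hat x(k)$ has covariance $\Sigma$ and is independent of $(\nu^{k-1},h,\eta)$. Since the encoder can compute $u$, knowing $(y^k,h^k,\eta)$ is equivalent to knowing $(\nu^k,h^k,\eta)$.

Let $g_0=-(D_{12}^TD_\nu+B_2^TPL)$ and $g_j=KA^{j-1}L$ for $j\ge1$. With all signals zero at negative times, define

$$v(k)=u(k)-\sum_{j\ge1}KA^{j-1}B_2u(k-j),\qquad s(k)=\sum_{j\ge H}g_j\nu(k-j),\qquad d=v-s.\tag{4}$$

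For the decoder, choosing $v$ is equivalent to choosing $u$. Finally, let $V(k)=\|P^{1/2}\hat x(k)\|^2$.

**Lemma 1.** There are a constant $D_0$, an integer $r\ge0$ and exponentially decaying vectors $(\phi_i)_{i\ge0}$ and $(T_m)_{m\ge-r}$, with $\phi_0\ne0$, that have the following properties. Whenever each $u(k)$ is a finite-variance function of $(\nu^k,\eta)$,

$$\|z(k)\|^2+V(k+1)-V(k)=D_0+\Big\|d(k)-\sum_{j=0}^{H-1}g_j\nu(k-j)\Big\|^2,\tag{5}$$

$$(z-z^\perp)(k+r)=\sum_mT_m\nu(k-m)+(\Phi d)(k),\qquad \Phi(\zeta)=\sum_i\phi_i\zeta^i.\tag{6}$$

Moreover, with $\Omega_{j,i}=\phi_i^TT_{i+j}$ and $\Omega_j(\zeta)=\sum_i\Omega_{j,i}\zeta^i$,

$$\sum_i\phi_i^T\phi_{i+j}=\mathbf 1\{j=0\},\qquad \Omega_j(1)=-g_j\mathbf 1\{j<H\}\qquad(j\ge0).\tag{7}$$

*Proof.* See Appendix A. ∎

The choice $d=0$ is the unquantized LQG controller for the constant delay $H$. By (5) and (6), its steady-state variance is

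$$D_H=D_0+\sum_{j<H}g_j^2=\|z^\perp\|^2+\sum_m|T_m|^2 .$$

For a general scheme and fixed $h$, project $d(k)$ on the innovations:

$$d(k)=\sum_{j\ge0}a_j(k)\nu(k-j)+q(k),\qquad \delta(k)=\|q(k)\|^2.\tag{8}$$

Here $q(k)$ is uncorrelated with $\nu$, and $a_j(k)=0$ for $j>k$. Thus $\|d(k)\|^2=\delta(k)+|a(k)|^2$. By (6), $\|z(k+r)\|^2-D_H-\omega(k)\to0$, where

$$\omega(k)=2\sum_{i,j\ge0}\Omega_{j,i}\,a_j(k-i)+\|(\Phi d)(k)\|^2.\tag{9}$$

## IV. Lower Bound Problem for Loops That Reach a Steady State

The encoder can never rule out that the next words will all be late. To use this fact, let $Z(k+m\,|\,k)$ denote the value that a signal or moment $Z$ takes at time $k+m$ when $h^k$ is continued by late words only.

**Lemma 2.** Let $Z(k)$ be a real function of $h^k$. Almost surely, for every $N\ge1$,

$$\limsup_k\max_{0\le m\le N}Z(k+m\,|\,k)\le\limsup_kZ(k).$$

*Proof.* Fix $N$ and a rational $\alpha$. Let $\mathcal A_k$ be the event, determined by $h^k$, that the maximum exceeds $\alpha$. Let $\mathcal B_k$ be the event that $\mathcal A_k$ occurs and the next $N$ words are late. Then $\Pr(\mathcal B_k\,|\,h^k)=(1-p)^N\mathbf 1_{\mathcal A_k}$. Apply Lévy's conditional Borel–Cantelli lemma along each residue class modulo $N$. Almost surely, if infinitely many $\mathcal A_k$ occur, then so do infinitely many $\mathcal B_k$, and hence $\limsup Z(k)\ge\alpha$. ∎

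We shall reduce the control problem to the following coding problem.

**Definition 2.** At time $k$, a *tracking code* emits a word that is a function of $(\nu^k,\eta)$ and is prefix-free given $\eta$ and the earlier words. From $\eta$ and the words up to time $k$, it produces a finite-variance output $v(k+H)$. Let $\mathcal R^*(\varepsilon)$ be the infimum of the rates, in the sense of (2), of tracking codes with $\limsup_k\|v(k)-s(k)\|^2\le\varepsilon$.

With $K_H=KA^H$, the source $s$ has the realization

$$\xi(k+1)=A\xi(k)+L\nu(k),\quad \xi(0)=0,\qquad s(k+H)=K_H\xi(k)+g_H\nu(k).\tag{10}$$

Since $A_K$ is stable, $(A,K_H)$ is detectable. For any $J$ that makes $A-JK_H$ stable, both ends can run the observer

$$\hat\xi(k+1)=A\hat\xi(k)+J\big(v(k+H)-K_H\hat\xi(k)\big),\qquad\hat\xi(0)=0 .\tag{11}$$

Its error $\tilde\xi=\xi-\hat\xi$ obeys

$$\tilde\xi(k+1)=(A-JK_H)\tilde\xi(k)+(L-Jg_H)\nu(k)-Jd(k+H).\tag{12}$$

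**Lemma 3.** The function $\mathcal R^*$ is convex and nonincreasing. For $\varepsilon>0$ it is finite, and $\mathcal R_H(D_H+\varepsilon)\le\mathcal R^*(\varepsilon)$.

*Proof.* See Appendix B. ∎

**Theorem 1.** Under Assumption 1, every admissible scheme has $\sigma^2(h)\ge D_H$ almost surely. For every $D>D_H$,

$$\mathcal R_s(D)=\mathcal R_H(D)=\mathcal R^*(D-D_H).$$

If $\phi_i=0$ for all $i\ge1$, then also $\mathcal R_b(D)=\mathcal R_H(D)$.

*Proof.* Let $Z(k)$ be the right side of (5). When $h^k$ is continued by late words, no word after word $k$ arrives by time $k+H$. So, for fixed $h$, the signal $v(k+H\,|\,k)$ is a function of $(y_q^k,\eta)$, and $d(k+H\,|\,k)$ is independent of $\nu(k+1),\dots,\nu(k+H)$. Therefore

$$Z(k+H\,|\,k)=D_H+\|d(k+H\,|\,k)\|^2.\tag{13}$$

In particular, $Z(k+m\,|\,k)\ge D_H$ for all $m\ge H$. Sum (5) over $N$ consecutive such times, and apply Lemma 2 to $\|z\|^2$ and to $V$. This gives $N\sigma^2(h)+\limsup V\ge ND_H$. Letting $N\to\infty$ proves the first claim.

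If the scheme settles, then $V(k+1)-V(k)\to0$, so $\limsup Z(k)=\sigma^2(h)$. By Lemma 2 and (13),

$$\limsup_k\|d(k+H\,|\,k)\|^2\le\sigma^2(h)-D_H .$$

For almost every fixed $h$, the words $y_q(k)$ and the outputs $v(k+H\,|\,k)$ thus form a tracking code, and $\mathcal R(h)\ge\mathcal R^*(\sigma^2(h)-D_H)$. Jensen's inequality gives $\mathcal R_s(D)\ge\mathcal R^*(D-D_H)$. Lemma 3 and Remark 1 close the chain of inequalities.

If $\phi_i=0$ for $i\ge1$, take instead $Z(k)=D_H+\omega(k)$. Then $\limsup Z=\sigma^2(h)$ for every admissible scheme. By (7), $|\phi_0|=1$ and $\Omega_{j,0}=0$ for $j\ge H$. Hence (13) still holds, and the same argument applies. ∎

The last condition holds if $z$ is scalar and $(A,B_2,C_1,D_{12})$ has no finite invariant zero outside the open unit disc. In that case $\Phi$ is a scalar all-pass function without zeros in $|\zeta|\le1$, and so it is constant.

**Corollary 1.** Suppose that the plant also meets the assumptions of [1]. Let $\varphi'(D)$ be the minimal signal-to-noise ratio defined in [1, Corollary 2] for the constant delay $H$. For $D>D_H$,

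$$\tfrac12\log(1+\varphi'(D))\le\mathcal R_s(D)<\tfrac12\log(1+\varphi'(D))+c_0+\log2 .$$

*Proof.* These inequalities are proved for $\mathcal R_H(D)$ in [1, Corollary 2 and Theorem 4]. ∎

By Remark 1, the left inequality also bounds the random-delay minimum of [1]. We note one further consequence. Given $(\nu^{k-1},\eta)$, word $k$ of a tracking code describes the Gaussian variable $g_H\nu(k)$. The Gaussian rate-distortion function therefore gives

$$\mathcal R_s(D_H+\varepsilon)=\mathcal R_H(D_H+\varepsilon)\ge\tfrac12\log(g_H^2/\varepsilon).\tag{14}$$

## V. Lower Bound Problem Under a Variance Constraint Alone

If $V(k)$ need not converge, (5) shows that it can serve as a reserve. An early word lets the controller lower $V$, and the deficit can pay for quantization noise during the following run of late words. Keeping a deficit $b$ requires a detuned controller. As the proofs will show, this costs about $b^2/\kappa$ per step, where

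$$\mu_j=-\sum_ii\,\Omega_{j,i}\quad(j\ge H),\qquad\kappa=4\sum_{j\ge H}\mu_j^2 .$$

The best use of the reserve is described by

$$\Psi(\alpha,\varepsilon)=\inf_f\ \Big(\int_0^\infty(\alpha f'^2+\varepsilon f^2)\,dt\Big)\exp\Big(-1-\int_0^\infty e^{-t}\log f^2\,dt\Big).\tag{15}$$

Here $\alpha,\varepsilon\ge0$ are not both zero. The infimum is over locally absolutely continuous $f\ge0$ with $f(0)=0$ for which both integrals are finite.

Let $\mathcal F$ be the set of $f\in C^2[0,\infty)$ that are positive on $(0,\infty)$, satisfy $f(0)=0<f'(0)$, and equal a multiple of $e^{-t}$ for large $t$.

**Lemma 4.** The infimum in (15) may be restricted to $\mathcal F$. The function $\Psi$ is continuous and homogeneous of degree one, and

$$\alpha+\varepsilon\le\Psi(\alpha,\varepsilon)\le2.16(\alpha+\varepsilon),\qquad\Psi(0,1)=1,\qquad\Psi(1,0)\le e^3/16 .$$

*Proof.* See Appendix C. ∎

The next lemma is the main step. It shows that, along a run of late words, a bound on $\omega$ forces the noise variance $\delta$ to satisfy a Hardy inequality.

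**Lemma 5.** Fix $f\in\mathcal F$ and $\tau\in(0,1)$. Put $F(m)=f(pm)$ for $m\ge0$ and $F(m)=0$ for $m<0$. Let $M\ge1$. Suppose that random variables $d(m)$ and numbers $a_j(m)$ and $\delta(m)\ge0$, indexed by $m\in\mathbb Z$, satisfy

$$\|d(m)\|^2=\delta(m)+|a(m)|^2\le M,\qquad a_j(m)=0\quad(j<H,\ m\ge0).$$

Define $\omega$ by (9), and put $\tilde\delta=\delta+\tau|a|^2$. Then, for all small $p>0$,

$$(1-cp^{1/4})\sum_mF^2\tilde\delta\le\sum_mF^2\omega+\frac{\kappa p}{1-\tau}\int_0^\infty f'^2\,dt+cp^{5/4}M .\tag{16}$$

The constant $c$ and the range of $p$ depend only on the plant, $H$, $f$ and $\tau$.

*Proof.* See Appendix D. ∎

In the remaining theorems, the plant and $H$ are fixed. The notation $o(1)$ and $O(1)$ refers to $(\varepsilon,p)\to(0,0)$ with $\varepsilon\ge0$ and $p>0$, uniformly in the law of the early delays.

**Theorem 2.** Suppose that Assumption 1 holds, $g_H\ne0$ and $\kappa>0$. Then

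$$\mathcal R_b(D_H+\varepsilon)\ge\frac12\log\frac{g_H^2}{\Psi(\kappa p^2,\varepsilon)}+c_0-o(1).\tag{17}$$

*Proof.* See Appendix E. ∎

## VI. Upper Bound Problem Under a Variance Constraint Alone

To approach (17), a scheme must be able to gain from an early word and to move variance from one time to another. By (7), the functions $\Xi_j(\zeta)=\Omega_j(\zeta)/(1-\zeta)$, $j\ge H$, are rational and analytic on $|\zeta|\le1$. They satisfy $\Xi_j(1)=\mu_j$.

**Definition 3.** The plant is *regular* (for the delay $H$) if $g_{H-1}g_H\ne0$ and the functions $\Xi_j$, $j\ge H$, have no common zero in $|\zeta|\le1$.

The first condition says that the optimal variances for the constant delays $H-1$, $H$ and $H+1$ are distinct. The second implies $\kappa>0$. The following lemma verifies it for standard LQG problems.

**Lemma 6.** Suppose that $D_{12}^TC_1=0$, $D_{12}\ne0$, $C_1B_2\ne0$ and $A$ is invertible. If $(A_K,A^{H-1}L)$ is controllable and $g_{H-1}g_H\ne0$, then the plant is regular.

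*Proof.* Here $r=0$, $\phi_0=D_{12}$, $\phi_i=C_KA_K^{i-1}B_2$ for $i\ge1$, and $T_m=C_KA_K^{m-H}A^{H-1}L$ for $m\ge H$. Hence, for $j\ge H$,

$$\Omega_j(\zeta)=\Omega(\zeta)A_K^{j-H}A^{H-1}L,\qquad\Omega(\zeta)=\sum_i\zeta^i\phi_i^TC_KA_K^i .$$

Let $x_*=A^{-1}B_2$. By controllability, $\Omega(\zeta)x_*$ is a linear combination of these $\Omega_j$. Since $A_Kx_*=(1+Kx_*)B_2$,

$$\Omega(\zeta)x_*=|\phi_0|^2Kx_*+(1+Kx_*)\sum_{i\ge1}|\phi_i|^2\zeta^i .$$

This vanishes at $\zeta=1$, and $\sum_i|\phi_i|^2=1$. Therefore

$$1+Kx_*=|\phi_0|^2,\qquad\Omega(\zeta)x_*=|\phi_0|^2\Big(\sum_{i\ge0}|\phi_i|^2\zeta^i-1\Big).\tag{18}$$

As $|\phi_1|\ge|C_1B_2|>0$, the only zero of this function in $|\zeta|\le1$ is a simple one at $\zeta=1$. ∎

The scheme uses a reserve profile $\theta$ and a noise profile $\gamma$. Both are functions of the scaled time since the last early word.

**Lemma 7.** For $\beta\ge0$ and $\tau>0$, there are smooth bounded functions $\theta,\gamma$ on $[0,\infty)$ and a constant $c$ such that

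$$\theta'+\theta^2+\gamma\le\beta-\frac{1}{c(1+t)^2},\qquad\gamma\ge\frac{1}{c(1+t)^2},\qquad|\theta'|+|\theta''|+|\gamma'|\le\frac{c}{(1+t)^2},\tag{19}$$

and $\int_0^\infty e^{-t}\log\gamma\,dt\ge\log\Psi(1,\beta)-\tau$.

*Proof.* See Appendix F. ∎

The quantizer acts on the prediction error of the observer (11). When $d=0$, this error has steady-state variance

$$\sigma_J^2=g_H^2+\sum_{i\ge0}\big(K_H(A-JK_H)^i(L-Jg_H)\big)^2 .$$

Let $\sigma_*$ be the infimum of $\sigma_J$ over stabilizing $J$. We call (10) *minimum phase* if $A-LK_H/g_H$ is stable. In that case $\sigma_*=|g_H|$. This holds for every first-order plant with $g_H\neq0$.

**Theorem 3.** Suppose that Assumption 1 holds and the plant is regular. Then $\mathcal R_b(D_H)<\infty$ for every $p>0$, and

$$\mathcal R_b(D_H+\varepsilon)\le\frac12\log\frac{\sigma_*^2}{\Psi(\kappa p^2,\varepsilon)}+c_0+c_1+o(1).\tag{20}$$

The schemes that give these bounds satisfy $\sigma^2(h)\le D_H+\varepsilon$ for every delay sequence.

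*Proof.* See Appendix G. ∎

**Corollary 2.** For a regular plant satisfying Assumption 1,

$$\mathcal R_b(D_H+\varepsilon)=\frac12\log\frac1{\varepsilon+p^2}+O(1).$$

For $\varepsilon>0$, buffering wastes at least $\frac12\log(1+p^2/\varepsilon)-O(1)$ nats per sample. If (10) is minimum phase, then (17) and (20) differ by $c_1+o(1)$, which is eventually less than $0.087$ bit.

*Proof.* Combine Theorems 2 and 3, Lemma 4 and (14). ∎

## VII. Numerical Examples

The plant simulated in [1] has $z=y$. Its transfer function from $w+u$ to $y$ has poles at $2$ and $0.5789$ and no finite zeros. With $x(0)$ as in Assumption 1, the last part of Theorem 1 applies. For this plant, buffering is exactly optimal at every $D>D_H$, with or without the steady-state requirement.

Now consider

$$x(k+1)=Ax(k)+u(k)+w(k),\qquad y=x,\qquad z=[\,x\ \ \sqrt\lambda\,u\,]^T,$$

with scalar $A\ne0$ and $\lambda>0$. Here $L=A$ and every $g_j$ is nonzero, so the plant is regular by Lemma 6. By (18), $|\phi_0|^2=A_K/A$. The remaining $|\phi_i|^2$ form a geometric sequence with ratio $A_K^2$. It follows that

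$$\mu_j=\frac{g_HA_K^{\,j-H+1}}{A(1-A_K^2)},\qquad\frac{\kappa}{g_H^2}=\frac{4A_K^2}{A^2(1-A_K^2)^3}.$$

At $\varepsilon=0$, the delay $H$ therefore enters (17) and (20) only through the $o(1)$ terms.

For $A=2$ and $\lambda=1$, we get $A_K=(3-\sqrt5)/2$ and $\kappa/g_H^2\approx0.2342$. By Lemma 4, $1\le\Psi(1,0)\le e^3/16$. Hence, for each $H$ and all sufficiently small $p$, the rate in bits satisfies

$$\log_2\frac1p+1.13\le\mathcal R_b(D_H)\le\log_2\frac1p+1.39 .$$

By (14), no settling scheme of finite rate attains this variance.

## VIII. Conclusions

Under Assumption 1 and the realization-wise steady-state requirement of [1], words that arrive before the maximum delay are of no value. The random-delay and constant-delay problems then have the same minimal rate. If only the output variance is constrained, a regular plant can keep the benefit of an early word in its state covariance. At high resolution, an early-delivery probability $p$ is then worth an excess variance of order $p^2$.

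The bounds (17) and (20) are asymptotic. When (10) is not minimum phase, their gap contains the additional term $\log(\sigma_*/|g_H|)$. We have not classified the plants that are neither regular nor covered by the last part of Theorem 1. Averaging the variance over the delays before taking the limit in time gives a different problem, which is not treated here.

## Appendix: Proofs

Throughout, $\rho\in(0,1)$ is strictly larger than the decay rates of all the fixed stable filters involved. In particular, $|\Omega_{j,i}|\le c\rho^{i+j}$.

### A. Proof of Lemma 1

The Riccati equation and the scaling of $u$ give

$$P=A_K^TPA_K+C_K^TC_K,\qquad B_2^TPA_K+D_{12}^TC_K=0,\qquad D_{12}^TD_{12}+B_2^TPB_2=1.\tag{21}$$

Put $\bar u=u-K\hat x-g_0\nu$. By (3) and (4), $\bar u(k)=d(k)-\sum_{j<H}g_j\nu(k-j)$, and

$$\begin{aligned}\hat x(k+1)&=A_K\hat x(k)+B_2\bar u(k)+(L+B_2g_0)\nu(k),\\ (z-z^\perp)(k)&=C_K\hat x(k)+D_{12}\bar u(k)+(D_\nu+D_{12}g_0)\nu(k).\end{aligned}$$

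Expand $\|(z-z^\perp)(k)\|^2+V(k+1)$. The $(\hat x,\bar u)$ term vanishes by (21), the $(\bar u,\nu)$ term by the definition of $g_0$, and the $(\hat x,\nu)$ term by independence. What remains is $V(k)+\|\bar u(k)\|^2$ plus a constant. This proves (5).

The impulse response from $\bar u$ to $z-z^\perp$ is $D_{12},C_KB_2,C_KA_KB_2,\dots$. Since $P=\sum_i(A_K^T)^iC_K^TC_KA_K^i$, the same identities show that its delays by $j\ge0$ steps are orthonormal. They are also orthogonal to the response from $\nu$ with $\bar u=0$. Let $r$ be the position of its first nonzero entry. Substituting for $\bar u$ and advancing time by $r$ gives (6) and (7). ∎

### B. Proof of Lemma 3

Monotonicity is clear. Convexity follows by choosing between two codes with a shared coin. For finiteness, apply a subtractively dithered quantizer with error variance $\varepsilon$ to $s(k+H)-K_H\hat\xi(k)$. By (12), its input has bounded variance. Send each index $i$ with a fixed prefix code of length $O(\log(2+|i|))$. Thus $\mathcal R^*$ is finite, and hence continuous, on $(0,\infty)$.

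By continuity, it suffices to convert a tracking code with distortion $\varepsilon'<\varepsilon$ into an SAWSS scheme of nearly the same rate. We may assume that $\mathbf Ed(k)=0$. We repeat the code in blocks with a random phase. Because $A$ may be unstable, each restart must be exact.

*Restarting the code.* Let $\mathcal S$ be the reachable subspace of $(A,L)$, of dimension $n_0$. The linear map $\mathcal T:(\nu(0),\dots,\nu(n_0-1))\mapsto\xi(n_0)$ is a bijection onto $\mathcal S$. Use blocks of length $N$, except that the length of the first block is uniform on $\{1,\dots,N\}$.

Suppose that, at the start $k_0$ of a block, both ends hold an estimate $\xi^-\in\mathcal S$ of $\xi(k_0)$. Initially $\xi^-=0$. Quantize each coordinate of $\mathcal T^{-1}(\xi(k_0)-\xi^-)$ with subtractive dither and an independent shared step size. Take the step size to be twice the length of a standard Gaussian vector in $\mathbb R^3$. The errors are then exactly $\mathcal N(0,1)$ and independent of the inputs; this device is from [15]. The decoder obtains $\xi^+$ with

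$$\xi(k_0)-\xi^+=\mathcal T\nu',$$

where $\nu'\sim\mathcal N(0,I)$ is independent of $(x(0),w)$ and of the earlier blocks.

Run a fresh copy of the code on the sequence $(\nu',\nu(k_0),\nu(k_0+1),\dots)$, and send its first $n_0+1$ words together at time $k_0$. To form $v(k+H)$, the decoder adds $K_HA^{k-k_0}\xi^+$ to the output of the copy. By (10), $d$ equals the error of the copy throughout the block.

At the end of the block, add the free response from $\xi^+$ to the observer state (11) of the copy, and project on $\mathcal S$. This is the next $\xi^-$. By (12), its mean-square error is bounded independently of $N$. The expected overhead per block is therefore bounded as well.

*Stationarity.* Given the phase, the full blocks of $(\nu(k),d(k+H))$ are i.i.d. with mean zero. From time $N$ on, this pair is therefore stationary, and its covariances vanish beyond lag $N$. All loop signals are outputs of stable filters driven by $(w,d)$, and $d$ depends on $w$ only through $\nu$. Hence the loop is SAWSS.

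By (5), its output variance is $D_H$ plus the block average of $\|d\|^2$. For large $N$ this is below $D_H+\varepsilon$, and the rate exceeds that of the code by an arbitrarily small amount.

*Invertibility.* Let $\eta$ contain an independent, small, centered uniform offset for each time and each binary word. Add the offset of the received word to the applied value of $v$. The decoder becomes almost surely invertible, and $d$ changes only by independent white noise of arbitrarily small variance. ∎

### C. Proof of Lemma 4

Write $Q(f)=\int(\alpha f'^2+\varepsilon f^2)$. By cutting off and mollifying, any $f$ allowed in (15) is a limit, in the norm $Q^{1/2}$ and almost everywhere, of nonnegative $f_n\in C_c^\infty(0,\infty)$. For $f_0\in\mathcal F$ and $\tau>0$, we have $f_n+\tau f_0\in\mathcal F$. Fatou's lemma gives

$$\liminf_n\int e^{-t}\log(f_n+\tau f_0)^2\ge\int e^{-t}\log f^2 .$$

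Letting $\tau\to0$ proves the first claim.

As an infimum of nonnegative linear functions, $\Psi$ is homogeneous, nondecreasing and upper semicontinuous. The first two properties imply lower semicontinuity.

For $f\in\mathcal F$, put $\theta=1/(e^t-1)$, so that $\theta'+\theta^2=-\theta$. Integration by parts gives

$$0\le\int(f'-\theta f)^2=\int f'^2-\int\theta f^2 .$$

By Jensen's inequality for the density $e^{-t}$, both $\int\theta f^2$ and $\int f^2$ are at least $\exp(1+\int e^{-t}\log f^2)$. Hence $\Psi\ge\alpha+\varepsilon$.

The three upper bounds follow, in order, from $f=te^{-t}$, from $f=\min(nt,1)e^{-t/2}$ with $n\to\infty$, and from $f=1-e^{-2t}$. ∎

### D. Proof of Lemma 5

Let $G(m)=e^{-pm}$, and put

$$X^2=\sum_mF^2\|d\|^2,\qquad X_1^2=p^2M+p^2\sum_{m\ge0}G^2\|d\|^2,\qquad S^2=X^2+pM .$$

Since $f\in\mathcal F$, we have $|f|+|f'|+|f''|\le ce^{-t}$ and $f\ge\min(t,1)e^{-t}/c$. Thus $p^2G^2\le cpF^2$ for $m\ge p^{-1/2}$. Splitting the sum at this point gives $X_1^2\le c(pX^2+p^{3/2}M)$, and so

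$$X_1\le cp^{1/4}S .\tag{22}$$

*The quadratic term of (9).* We have

$$F(m)(\Phi d)(m)-(\Phi(Fd))(m)=\sum_i\phi_i\big(F(m)-F(m-i)\big)d(m-i).$$

The increment $|F(l+i)-F(l)|$ is at most $cpiG(l)$ for $l\ge0$, at most $cpi$ for $-i\le l<0$, and zero for $l<-i$. By Minkowski's inequality, the displayed sequence has norm at most $cX_1$ in $\ell^2(\mathbb Z;L^2)$. By (7), $\Phi$ is an isometry on that space. With (22), this gives

$$\sum F^2\|\Phi d\|^2\ge X^2-cXX_1\ge X^2-cp^{1/4}S^2 .$$

*The linear term of (9).* Its weighted sum is

$$2\sum_{l,j}a_j(l)\sum_iF(l+i)^2\,\Omega_{j,i}.$$

For $l<0$, $F(l+i)^2\le cp^2i^2\mathbf 1\{i>|l|\}$. These indices contribute at most $cp^2M\le cpS^2$ in absolute value.

For $l\ge0$, only $j\ge H$ occurs, and then $\sum_i\Omega_{j,i}=0$. Taylor's formula gives

$$\sum_iF(l+i)^2\,\Omega_{j,i}=-2p\mu_jF(l)f'(pl)+O\big(p^2G(l)^2\rho^j\big).$$

By the Cauchy–Schwarz inequality, (22) and $p^{1/2}\le S$, the remainders contribute at most

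$$cp^2\sum_{l\ge0}G^2\|d\|\le cp^{1/2}X_1\le cp^{1/4}S^2 .$$

*Combining the two terms.* Since $|\sum_j\mu_ja_j|\le\frac12\sqrt\kappa\,|a|$, we obtain

$$\sum F^2\omega\ge(1-cp^{1/4})X^2-2\sqrt\kappa\,p\sum_{l\ge0}F(l)\,|f'(pl)|\,|a(l)|-cp^{5/4}M .$$

Write $X^2=\sum F^2\tilde\delta+(1-\tau)\sum F^2|a|^2$, and complete the square in $F(l)|a(l)|$. Apart from $(1-cp^{1/4})\sum F^2\tilde\delta$, the first two terms on the right are at least

$$-\frac{\kappa p^2\sum_{l\ge0}f'(pl)^2}{(1-\tau)(1-cp^{1/4})}.$$

As $p\sum_lf'(pl)^2=\int f'^2+O(p)$ and $M\ge1$, (16) follows. ∎

### E. Proof of Theorem 2

Fix $f\in\mathcal F$ and $\tau\in(0,1)$, and put $Q=\int(\kappa p^2f'^2+\varepsilon f^2)$. Consider an admissible scheme with $\mathbf E\,\sigma^2(h)\le D_H+\varepsilon$. Let $\varepsilon_h=\sigma^2(h)-D_H\ge0$.

*Step 1: one word.* We use Zador's entropy-constrained theorem in its Lagrangian form [12], with the scalar quantization coefficient $1/12$. For $\nu\sim\mathcal N(0,1)$, it states that

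$$\inf_{\hat\nu}\Big\{\text{entropy of }\hat\nu+\tfrac\Lambda2\mathbf E(\nu-\hat\nu)^2\Big\}-\tfrac12\log\Lambda\ \longrightarrow\ \tfrac12+c_0\qquad(\Lambda\to\infty),\tag{23}$$

where $\hat\nu$ ranges over countably valued functions of $\nu$.

Let $a$, $\delta$ and $\tilde\delta$ belong to $d(k+H\,|\,k)$. Given $(\nu^{k-1},\eta)$, the residual $q$ in (8) is a function of word $k$ minus $(g_H+a_H)\nu(k)$. The expected length of the word is at least its conditional entropy. Put

$$Y(\Lambda)=\tfrac12\log(g_H^2\Lambda)+\tfrac12+c_0-\tau .$$

We claim that there is $\Lambda_0$, depending only on $\tau$ and $g_H$, such that for all $\Lambda>0$

$$\mathbf E_h\ell(k)+\tfrac\Lambda2\tilde\delta\ \ge\ \bar Y(\Lambda):=Y(\Lambda)-Y(\Lambda_0)\mathbf 1\{\Lambda<\Lambda_0\}.\tag{24}$$

For $\Lambda<\Lambda_0$, the right side is negative. Now let $\Lambda$ be large. If $|a_H|\le\tau|g_H|/4$, apply (23) conditionally with the multiplier $\Lambda(g_H+a_H)^2$, and average. Otherwise $\frac\Lambda2\tilde\delta\ge\Lambda\tau^3g_H^2/32\ge Y(\Lambda)$. This proves (24).

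*Step 2: one run.* By (7), $d(k)=\sum_i\phi_i^T(\Phi d)(k+i)$. Together with (6), this gives

$$\limsup_k\|d(k)\|^2<M:=c(1+\varepsilon_h),$$

where $c\ge1$ does not depend on the scheme.

Let $k_1<k_2<\cdots$ be the indices of the early words, and continue $h^{k_i}$ by late words. Let $d_i(m)$, $\omega_i(m)$ and $\tilde\delta_i(m)$ be the resulting quantities at time $k_i+H+m$. Let $\ell_i(m)$ be the resulting expected length of word $k_i+m$. For $m\ge0$, the coefficients $a_j$ with $j<H$ vanish, and (24) applies to the pair $(\ell_i(m),\tilde\delta_i(m))$.

Fix $N$. By Lemma 2, for all large $i$ and all $|m|\le N$,

$$\|d_i(m)\|^2\le M,\qquad\omega_i(m)\le\varepsilon_h+p^3 .$$

Set $d_i$ to zero outside $[-N,N]$. Because $d$ is bounded on the actual realization, this changes $\omega_i$ on $[0,N]$ by $O(\rho^N)$, uniformly in $i$. Beyond $N$, the new $\omega_i$ is at most $cM$. Lemma 5 therefore gives

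$$\limsup_{N\to\infty}\ \limsup_{i\to\infty}\ p\sum_{m=1}^NF(m)^2\tilde\delta_i(m)\le Q_h,\tag{25}$$

where

$$Q_h=(1+cp^{1/4})\Big(\varepsilon_h\int f^2+\frac{\kappa p^2}{1-\tau}\int f'^2+cp^{9/4}(1+\varepsilon_h)\Big).$$

Since $\kappa>0$, we have $Q\ge p^2/c$. Hence $\mathbf EQ_h\le(1+o(1))Q/(1-\tau)$.

*Step 3: the rate.* Put

$$p_m=p(1-p)^m,\qquad\Lambda_m=\frac{F(m)^2}{Q(1-p)^m},\qquad\ell_*=\max_{1\le m\le N}|\bar Y(\Lambda_m)| .$$

Given $h^{k_i}$, the event $k_{i+1}-k_i>m$ has probability $(1-p)^m$. On this event, $\ell_i(m)$ is the actual expected length of word $k_i+m$. Also $k_i/i\to1/p$. The strong law for bounded martingale differences gives, almost surely,

$$\mathcal R(h)\ge\liminf_i\sum_{m=1}^Np_m\min\{\ell_i(m),\ell_*\}.$$

Truncation at $\ell_*$ preserves (24) for $\Lambda=\Lambda_m$, and $p_m\Lambda_m=pF(m)^2/Q$. Using (25) and letting $N\to\infty$, we obtain

$$\mathcal R(h)\ge\sum_{m\ge1}p_m\bar Y(\Lambda_m)-\frac{Q_h}{2Q}.$$

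Now let $(\varepsilon,p)\to0$. We have $\sum_{m\ge1}p_m=1-p$ and $p\log Q\to0$. Since $|\log f(t)|\le c(1+t+|\log t|)$, the following Riemann sums converge:

$$\sum_{m\ge1}p_m\log(Q\Lambda_m)\to1+\int e^{-t}\log f^2\,dt .$$

Moreover, $\Lambda_m\to\infty$ uniformly for $pm$ in compact subsets of $(0,\infty)$. The indicator in (24) therefore contributes $o(1)$. Taking expectations,

$$\mathbf E\,\mathcal R(h)\ge\frac12\log\frac{g_H^2}{Q}+\frac12\Big(1+\int e^{-t}\log f^2\Big)+c_0-\tau-\frac{\tau}{2(1-\tau)}-o(1),$$

uniformly over schemes.

It suffices to prove (17) along sequences for which $(\kappa p^2,\varepsilon)/(\kappa p^2+\varepsilon)$ converges. Choose $f\in\mathcal F$ nearly optimal in (15) at the limit point, use the continuity of $\Psi$, and let $\tau\to0$. ∎

### F. Proof of Lemma 7

Let $Q(f)=\int(f'^2+\beta f^2)$. We minimize

$$Q(f)-\int e^{-t}\log f^2\,dt$$

over $f\ge0$ with $f(0)=0$ and $Q(f)<\infty$. Since $f(t)^2\le tQ(f)$, the functional is at least $Q-\log Q$, and so it is coercive. Weak convergence in the Hilbert norm $Q^{1/2}$ implies pointwise convergence. By Fatou's lemma, the functional is weakly lower semicontinuous. Hence a minimizer $f$ exists, and it is positive almost everywhere.

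Varying the scale of $f$ shows that $Q(f)=1$. By (15),

$$-1-\int e^{-t}\log f^2\ge\log\Psi(1,\beta).\tag{26}$$

Varying $f$ in the direction of a nonnegative $\psi\in C_c^\infty(0,\infty)$ gives, by monotone convergence,

$$\int(f'\psi'+\beta f\psi)\ge\int e^{-t}\psi/f .$$

Let $0<\lambda<1$, and let $\psi_\lambda$ be a smooth probability density with compact support in $(0,\lambda)$. The function $f_\lambda(t)=\int f(t+t')\psi_\lambda(t')\,dt'$ is smooth and positive on $[0,\infty)$. Taking for $\psi$ a translate of $\psi_\lambda$, and using Jensen's inequality, we get

$$-f_\lambda''+\beta f_\lambda\ge e^{-t-\lambda}/f_\lambda .$$

Thus $\theta_1=f_\lambda'/f_\lambda$ and $\gamma_1=e^{-t-\lambda}/f_\lambda^2$ satisfy $\theta_1'+\theta_1^2+\gamma_1\le\beta$. We have $f_\lambda\to f$ pointwise and $f_\lambda^2\le t+1$. Fatou's lemma and (26) give

$$\liminf_{\lambda\to0}\int e^{-t}\log\gamma_1\ge\log\Psi(1,\beta).$$

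It remains to modify the tails. We have $\theta_1\ge-\sqrt\beta$, since otherwise $\theta_1'\le\beta-\theta_1^2$ would drive $\theta_1$ to $-\infty$ in finite time. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,t_0]$ and $\chi=0$ on $[t_0+1,\infty)$. Put $\theta_2=\chi\theta_1-(1-\chi)\sqrt\beta$. Convexity of the square and $\chi'(\theta_1+\sqrt\beta)\le0$ give $\theta_2'+\theta_2^2+\chi\gamma_1\le\beta$. Finally, set

$$\theta=(1-\lambda)\theta_2+\frac{\lambda}{2(1+t)},\qquad\gamma=(1-\lambda)\chi\gamma_1+\frac{\lambda}{8(1+t)^2}.$$

By convexity again, $\theta'+\theta^2+\gamma\le\beta-\frac\lambda8(1+t)^{-2}$. The other bounds in (19) are immediate. As $t_0\to\infty$, the lower limit of $\int e^{-t}\log\gamma$ is at least $\log(1-\lambda)+\int e^{-t}\log\gamma_1$. Choose $\lambda$ small and then $t_0$ large. ∎

### G. Proof of Theorem 3

It suffices to prove (20) along sequences for which $\varepsilon/(\kappa p^2)$ has a limit in $[0,\infty]$. Suppose first that the limit is finite. Take $\beta$ slightly smaller than the limit, or $\beta=0$ if the limit is zero, so that eventually $\kappa p^2\beta\le\varepsilon$. Fix a stabilizing $J$, a number $\tau>0$, and the functions $\theta,\gamma$ of Lemma 7.

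*Step 1: filters.* By regularity, finitely many of the $\Xi_j$ already have no common zero in $|\zeta|\le1$. Bézout's identity gives stable rational functions $W_j^0$, finitely many of them nonzero, with $\sum_{j\ge H}\Xi_jW_j^0=1$. Put

$$W_j=\frac{4\mu_j}{\kappa}+W_j^0\Big(1-\frac4\kappa\sum_{l\ge H}\mu_l\Xi_l\Big).$$

Then $\sum_j\Xi_jW_j=1$ and $\sum_jW_j(1)^2=4/\kappa$. The coefficients of $W_j$ decay exponentially in $j$ and in the lag. By (7), we may also write $\Omega_{H-1}=-g_{H-1}+(1-\zeta)U$ with $U$ stable.

*Step 2: the intended error.* Let $\iota(k)=1$ if $k<H$ or if word $k-H+1$ is early, and let $\iota(k)=0$ otherwise. Let $n(k)\ge0$ be the time elapsed since $\iota$ was last equal to one. With $\Gamma=2\kappa\sup|\theta|+1$, define

$$\begin{aligned}b(k)&=\kappa p\,\theta(pn(k))+p^{3/2}\rho^{n(k)},&\qquad\delta(k)&=\kappa p^2\gamma(pn(k)),\\ a_{H-1}&=\frac{\Gamma p}{2g_{H-1}}\,\iota,&\qquad a_j&=W_j\big(\tfrac12b-Ua_{H-1}\big)\quad(j\ge H),\end{aligned}\tag{27}$$

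and $a_j=0$ for $j<H-1$.

*Step 3: the code.* The *index for time $k+H$* is obtained by quantizing

$$s(k+H)+\sum_ja_j(k+H)\nu(k+H-j)-K_H\hat\xi(k)\tag{28}$$

with step size $\sqrt{12\,\delta(k+H)}$ and fresh subtractive dither. The decoder adds $K_H\hat\xi(k)$ to the reconstruction to obtain $v(k+H)$.

At time $k$, the encoder knows $\iota$ up to time $k+H-1$. Word $k$ carries the index for time $k+H$, computed as if $\iota(k+H)=0$. If word $k$ is early, it first carries a replacement index for time $k+H-1$, computed with $\iota(k+H-1)=1$. The replacement involves no innovation later than $\nu(k)$, and it arrives in time. The decoder uses it whenever it is present. We set $v(k)=0$ for $k<H$.

The quantization errors are uniform, mutually independent and independent of $\nu$ [13]. Thus (8) holds with the values (27), apart from start-up terms whose effect on $\omega(k)$ vanishes as $k\to\infty$. In particular, $d$ has mean zero and $\|d(k)\|\le cp$. The scheme is therefore admissible.

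*Step 4: the variance.* By Step 1, the linear term of (9) is exactly

$$2\sum_j\Omega_ja_j=(1-\zeta)b-\Gamma p\,\iota .$$

Write $n=n(k)$ and $t=pn$. Suppose that, in $(\Phi d)(k)$, we replace each $a_j(k-i)$ by the constant $\frac12W_j(1)\kappa p\theta(t)$ for $j\ge H$, and by zero for $j=H-1$. By (7), the part that is linear in $\nu$ then has norm $\sqrt\kappa\,p|\theta(t)|$.

We bound the effect of this replacement. For $0\le i\le n$, (19) gives

$$|b(k-i)-\kappa p\theta(t)|\le cp^2(1+i)^3(1+t)^{-2}+p^{3/2}\rho^{n-i}.$$

For $i>n$, the same difference is at most $cp$. Also $a_{H-1}(k-i)=0$ for $i<n$. Since the filters decay faster than $\rho^i$, the replacement changes the norm by at most $c(p^2(1+t)^{-2}+p\rho^n)$. The quantization noise contributes $\sum_i|\phi_i|^2\delta(k-i)$, which is estimated in the same way. Hence

$$\|(\Phi d)(k)\|^2\le\kappa p^2\big(\theta(t)^2+\gamma(t)\big)+cp^3(1+t)^{-2}+cp^2\rho^n .$$

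If $n\ge1$, Taylor's formula for $b(k)-b(k-1)$ now gives

$$\omega(k)\le\kappa p^2(\theta'+\theta^2+\gamma)(t)+cp^3(1+t)^{-2}+\big(cp^2-(1-\rho)p^{3/2}\big)\rho^n .$$

For small $p$, this is at most $\kappa p^2\beta$ by (19). If $n=0$, then

$$\omega(k)\le2\kappa p\sup|\theta|+cp^{3/2}-\Gamma p<0 .$$

So $\sigma^2(h)\le D_H+\varepsilon$ for every delay sequence.

*Step 5: the rate.* By (12) and $\|d\|\le cp$, the input (28) has variance at most $\sigma_J^2+o(1)$, uniformly in $k$ and $h$. The entropy of an index given its dither equals the differential entropy of input plus error, minus the logarithm of the step size [13]. It is therefore at most $\frac12\log(\sigma_J^2/\delta)+c_0+o(1)$.

For a late word, (28) is $(g_H+a_H)\nu(k)$ plus an independent term. The largest conditional probability $p_{\max}$ of an index is therefore $o(1)$. On a finite alphabet, a Huffman code exceeds the entropy by at most $c_1+p_{\max}\log2$ [14]. The same holds here, up to an arbitrarily small amount, if a tail of the alphabet is merged into an escape symbol that is followed by a Shannon code. This codebook depends only on $h^k$ and the dither, which the decoder knows when a late word arrives.

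Early words use the fixed integer code of Appendix B. They add $O(p\log(1/p))=o(1)$ to the rate.

A late word sent $m\ge1$ steps after the last early word has $\delta=\kappa p^2\gamma(p(m+1))$. Such words have frequency $p(1-p)^m$. By the ergodic theorem and the convergence of Riemann sums, almost surely

$$\mathcal R(h)\le\frac12\log\frac{\sigma_J^2}{\kappa p^2}-\frac12\int_0^\infty e^{-t}\log\gamma\,dt+c_0+c_1+o(1).$$

Let $\tau\to0$, let $\sigma_J\to\sigma_*$, and let $\beta$ tend to the limit of $\varepsilon/(\kappa p^2)$. Lemmas 4 and 7 then give (20).

If $\varepsilon/(\kappa p^2)\to\infty$, use $a=0$ and $\delta=\varepsilon$, without replacements. Then $\omega\le\varepsilon$ and $\|d\|=o(1)$, so the bounds on word lengths in Step 5 still apply. By Lemma 4, $\Psi(\kappa p^2,\varepsilon)/\varepsilon\to1$, which gives (20).

Finally, let $p>0$ be arbitrary and $\varepsilon=0$. Use (27) with $\beta=0$ and with a fixed small design parameter in place of $p$. Step 4 holds for every delay sequence. By (19), a word sent $m$ steps after the last early word has expected length $O(\log(2+m))$. Since $m$ is geometrically distributed, the rate is finite. ∎
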